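# Finding the Rank of a Perturbed Semidefinite Matrix by Symmetric Pivoting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $C$ be a positive semidefinite $(n,n)$-matrix of rank $r$, and let $C_{11}$ be the principal submatrix selected by $r$ steps of the Cholesky factorization with symmetric pivoting, in exact arithmetic. The reliability of the computed rank and range is governed by $\kappa=\|C\|\,\|C_{11}^{-1}\|$. Suppose that a factor of $C$, of norm at most one, receives Gaussian noise of size $n^{-a}$, where $a>0$ is fixed. For the usual choice of the largest diagonal entry, it is shown that $\kappa\le n^{O(\log n)}$ with high probability. This is sharp when $r$ and $n-r$ are at least a fixed power of $n$. In that case $\kappa\ge n^{\Omega(\log n)}$ for *every* positive semidefinite matrix of rank $r$ in a ball of inverse polynomial radius about a certain orthogonal projector. If the pivots of the perturbed matrix are instead drawn with probabilities proportional to the diagonal entries, then $\kappa\le n^{O(1)}$ with high probability. The results apply equally to the QR factorization with column pivoting.

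## 1. INTRODUCTION

Let $C$ be a positive semidefinite $(n,n)$-matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $1\le r<n$ be such that $\lambda_r>0$. The Cholesky factorization with symmetric pivoting sets $S_0=C$ and forms

$$S_{k+1}=S_k-\frac{S_ke_je_j'S_k}{(S_k)_{jj}},$$

where the pivot $j$ is chosen at each step. The *greedy rule* takes the largest diagonal entry of $S_k$, with ties going to the least index. The *random rule* takes $j$ with probability $(S_k)_{jj}/\operatorname{tr}S_k$. Let $C_{11}$ be the principal submatrix on the first $r$ pivots. The quantity studied here is

$$\kappa=\|C\|\,\|C_{11}^{-1}\|.$$

The first $r$ pivot entries are at least $\|C\|/\kappa$, and the next is at most $2\kappa\lambda_{r+1}$ (Lemma 2.2). Thus a numerical rank of $r$ is detected when $\kappa$ is moderate.

The question is raised by the method of Caron and Gould [1] for finding the interval on which $C+tE$ is positive semidefinite, where $E$ has rank one or two. Their formulas depend on the rank and range of $C$, which they obtain with the greedy rule. They observe that this works in practice, although theory does not guarantee it. The same is true of the QR factorization with column pivoting [2], which, applied to $A$, selects the pivots that the greedy rule selects for $A'A$.

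A natural explanation would be that the bad matrices are destroyed by small perturbations. Following the smoothed analysis of Spielman and Teng [3], suppose that

$$C=A'A+B,\qquad A=\bar A+\sigma G,\qquad 0<\sigma\le1. \tag{1}$$

Here $\bar A$ is a fixed $(r,n)$-matrix with $\|\bar A\|\le1$, and $G$ has independent normal entries of mean zero and variance $1/n$. The matrix $B$ is fixed and positive semidefinite, with $\|B\|\le1$. When $B=0$ the rank is exactly $r$, and a small $B$ represents whatever obscures that rank. Put $d=\min(r,n-r)$. There are three main results.

(i) In the model (1), the greedy rule gives $\kappa\le(n/\sigma)^{O(\log 2d)}$ with probability at least $1-1/n$ (Theorem 3.1).

(ii) For large $h\le d$ there is an orthogonal projector of rank $r$ such that the greedy rule gives $\kappa\ge h^{\Omega(\log h)}$ on every positive semidefinite matrix of rank $r$ within distance $1/h$ of it (Theorem 4.1).

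(iii) In the model (1), the random rule gives $\kappa\le(n/\sigma)^{O(1)}$ with probability at least $1-1/n$ (Theorem 5.4).

When $d$ and $1/\sigma$ are fixed positive powers of $n$, the smoothed size of $\kappa$ under the greedy rule is therefore $n^{\Theta(\log n)}$. Small perturbations do not make the rule rank revealing with a polynomial factor. Random pivots without a perturbation do not suffice either, even when $\lambda_1/\lambda_r$ is polynomial (Theorem 5.2). The two together do.

Earlier examples of failure go back to Kahan [4]. Higham [5] showed that $\|C_{11}^{-1}C_{12}\|$ can be exponential in $r$ under the greedy rule. Polynomial guarantees can be had by exchanging pivots already chosen [6, 7]. Any *fixed* set of $r$ perturbed columns is well conditioned with high probability (see [8]), so the difficulty in (1) is that the pivots depend on the noise.

For Gaussian elimination with partial pivoting, this dependence was handled by Huang and Tikhomirov [9] in the average case. Urschel [10] obtained a smoothed growth bound $n^{O(1)}\sigma^{-O(\log\log n)}$. The proof of (i) borrows their idea of a union bound over successive blocks of pivots. Ipsen and Saibaba [11] give a smoothed analysis of column pivoting for a different quantity, the logarithm of the volume.

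The random rule is the adaptive sampling of Deshpande and Vempala [12], developed as randomly pivoted Cholesky by Chen, Epperly, Tropp, and Webber [13]. For exactly $r$ steps, the trace error bound in [13] carries a factor $2^r$. Convergence rates for greedy and random pivoting are studied in [14, 15]. No counterpart of (ii) or (iii) appears to have been published.

All results are for exact arithmetic. They are asymptotic, and the constants in the proofs are far too large to predict behavior at practical sizes.

Preliminary facts are collected in Section 2. Sections 3 and 4 treat the greedy rule, and Section 5 treats the random rule. Section 6 returns to the range test of [1].

## 2. BACKGROUND AND PRELIMINARY RESULTS

A prime denotes transposition, $R(\cdot)$ is the range, and $\|\cdot\|$ is the Euclidean or spectral norm. The columns of $A$ are $a_1,\dots,a_n$. The letter $c$ denotes a positive absolute constant, not always the same one. Lemma 2.1 is standard (see [16]) and is stated without proof. The other lemmas are elementary.

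**LEMMA 2.1.** *Let $C$ be the Gram matrix of $x_1,\dots,x_n$.*

(a) *$S_k$ is the Gram matrix of the projections of the $x_j$ onto the orthogonal complement of the first $k$ pivot vectors. Also $S_{k+1}\preceq S_k$ and $\|S_k\|\ge\lambda_{k+1}$.*

(b) *For linearly independent vectors, the $j$th diagonal entry of the inverse Gram matrix is the inverse square of the distance from the $j$th vector to the span of the others.*

(c) *The eigenvalues of a symmetric matrix $H$ and of $H-yy'$ interlace.*

In the next lemma the first $r$ pivots are ordered first.

**LEMMA 2.2.** *For any pivot rule, the first $r$ pivot entries are at least $\|C\|/\kappa$, and*

$$1+\|C_{11}^{-1}C_{12}\|^2\le\kappa,\qquad \|S_r\|\le2\kappa\lambda_{r+1}.$$

*Proof.* The first assertion follows from Lemma 2.1(a) and (b). For $X=C_{11}^{-1}[C_{11},C_{12}]$,

$$XX'=C_{11}^{-1}(C^2)_{11}C_{11}^{-1}\preceq\|C\|\,C_{11}^{-1}, \tag{2}$$

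which gives the second.

The third is immediate if $2\kappa\lambda_{r+1}\ge\|C\|$. Otherwise write $C=Y'Y+D$, where $Y=[Y_1,Y_2]$ has $r$ rows, $D\succeq0$, and $\|D\|=\lambda_{r+1}$. Then $Y_1'Y_1\succeq C_{11}/2$. The matrix $Z=\begin{bmatrix}-Y_1^{-1}Y_2\\ I\end{bmatrix}$ satisfies $YZ=0$ and $\|Z\|^2=\|Y_1^{-1}Y\|^2\le2\kappa$. The Schur complement of $C_{11}$ is at most $Z'CZ=Z'DZ$. ∎

Whenever the model (1) is used, $0<\eta\le1/2$ is the permitted probability of failure, and

$$N=n/(\sigma\eta).$$

Thus $N\ge\max(n,4)$ and $N^{-2}\le\eta/8$.

**LEMMA 2.3.** *In the model (1), let $U\subset\mathbb R^r$ be a subspace of codimension at least $q$ that is independent of $a_i$. Then*

$$\Pr\{\operatorname{dist}(a_i,U)\le x\}\le(Nx)^q. \tag{3}$$

*Moreover, with probability at least $1-2N^{-2}$,*

$$N^{-9}\le\lambda_r\le\lambda_1\le N^4. \tag{4}$$

*Proof.* Given $U$, the components of $a_i$ along $q$ orthonormal vectors of $U^\perp$ are independent. Each has density at most $\sqrt n/(\sigma\sqrt{2\pi})$. This gives (3).

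By (3), except with probability $N^{-2}$, each of $a_1,\dots,a_r$ is farther than $N^{-4}$ from the span of the others. Lemma 2.1(b) then gives $\lambda_r\ge N^{-9}$. By Markov's inequality, $\|G\|_F^2\le N^3$ except with probability $N^{-2}$, and then $\lambda_1\le3+2N^3\le N^4$. ∎

**LEMMA 2.4.** *Let $\bar A$ be an $(r,n)$-matrix with orthonormal rows. If $C\succeq0$ has rank $r$ and $\|C-\bar A'\bar A\|\le\theta\le1/4$, then $C=A'A$ for some $A$ with $\|A-\bar A\|\le3\theta$.*

*Proof.* Put $H=\bar AC\bar A'$ and $A=H^{-1/2}\bar AC$. If $C=Y'Y$, where $Y$ has $r$ rows, then $H^{-1/2}\bar AY'$ is orthogonal. Hence $A'A=C$. The estimate follows from $\|\bar AC-\bar A\|\le\theta$ and $\|H^{-1/2}-I\|\le\theta$. ∎

## 3. AN UPPER BOUND FOR THE GREEDY RULE

**THEOREM 3.1.** *In the model (1), with probability at least $1-\eta$, the greedy rule gives*

$$\kappa\le\left(\frac n{\sigma\eta}\right)^{22\log_2(4d)}.$$

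*Proof.* If an index set $J$ contains none of the first $k$ pivots, then deleting the rows and columns in $J$ leaves those pivots unchanged. The pivots of the reduced matrix are independent of the columns $a_j$, $j\in J$.

The $r$ steps will be divided into stages. Consider a stage that adds $b$ pivots to $k$ earlier ones. Call it *bad* if, for one of the new pivots $j$, the vector $a_j$ is within $N^{-7}$ of the span of the other $k+b-1$ pivot columns of $A$. Fix a candidate set $J$ of new pivots and an index $j\in J$, and compute the earlier pivots from the reduced matrix. Then (3) applies. Summing over $J$ and $j$ gives

$$\Pr\{\text{the stage is bad}\}\le b\binom nb N^{-6(r-k-b+1)}. \tag{5}$$

If $r>d$, the first stage has $b=r-d$. In this case $n-b=2d$, and (5) is at most $n^{2d+1}N^{-6(d+1)}\le N^{-5}$. Every other stage has $b=\lceil(r-k)/2\rceil$, and (5) is at most $n^bN^{-6b}\le N^{-5}$. There are at most $\min(r,\log_2(4d))$ stages. Hence, with probability at least $1-\eta$, no stage is bad and (4) holds.

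On this event $\|A\|\le N^2$. A stage extends the triangular QR factor of the pivot columns of $A$ from $R_1$ to

$$R=\begin{bmatrix}R_1&X\\0&R_2\end{bmatrix},$$

where $\|X\|\le N^2$. Lemma 2.1(b) gives $\|R_2^{-1}\|\le N^8$. Block inversion yields

$$1+N^2\|R^{-1}\|\le(1+N^2\|R_1^{-1}\|)(1+N^2\|R_2^{-1}\|)\le N^{11}(1+N^2\|R_1^{-1}\|).$$

After the last stage $C_{11}\succeq R'R$, so that $\kappa\le(N^2\|R^{-1}\|)^2$. ∎

The next section shows that a polynomial factor really can be lost in each of logarithmically many stages.

## 4. A BALL ON WHICH THE GREEDY RULE FAILS

**THEOREM 4.1.** *There are absolute constants $c>0$ and $h_0$ with the following property. Let $h_0\le h\le\min(r,n-r)$. Then there exist an orthogonal projector $\bar C$ of order $n$ and rank $r$, and a number $0<\bar t\le h^{-c\ln h}$, such that the following statements hold for every positive semidefinite $C$ of rank $r$ with $\|C-\bar C\|\le1/h$.*

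(a) *For every $t\in[0,\bar t]$, the greedy rule applied to $C(t)=C+te_1e_1'$ gives $\kappa\ge h^{c\ln h}$.*

(b) *For $C(\bar t)$ it gives $\|S_r\|\ge1/4$, although $\lambda_{r+1}(C(\bar t))\le\bar t$.*

The first column of the factor of $C$ will be an early pivot, and later pivots will span a subspace that comes ever closer to it. As in Kahan's example, this approach is unstable. It is stabilized here by offering the rule many nearly tied columns. One choice among them measures an error, and a second choice cancels it. The mechanism is analogous to quantized feedback in control theory [17].

### *The construction*

Let $K$ be a large absolute constant. Let $L$ be the largest integer such that $m=4^L$ satisfies $m^{8K+17}\le h$, and put

$$\delta=m^{-K},\qquad\varepsilon=\delta^3.$$

The symbol $O^*(x)$ denotes a quantity of norm at most $m^cx$, where $c$ does not depend on $K$. Only finitely many such estimates occur, and they are uniform over the steps. Thus $K$ can be fixed so that each $O^*(\delta)$ below is smaller than the required negative power of $m$. Then $h_0$ is chosen to make $L$ large.

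Let $V_j\subset\mathbb R^r$ be spanned by the first $4^j$ coordinate vectors. For $1\le j\le L$ and $1\le i\le M=4^{j-1}$, the coordinate vectors numbered

$$i,\quad M+i,\quad 2M+i,\quad 3M+i$$

form a *cell of round $j$*. Within a cell they are called $e,f,w,g$, in that order, and the components of a vector $v$ along them are $v_e,v_f,v_w,v_g$. The cells of one round are disjoint.

Put $\alpha_j=2^{j(j+1)/2}\alpha_0$. Define $z\in V_L$ to have first component $\alpha_0$ and, in each cell of round $j$,

$$z_f=z_g=\alpha_j,\qquad z_w=0.$$

Choose $\alpha_0>0$ so that $\|z\|=1$. Then $m^{-1/2}\le\alpha_L\le1$ and $\alpha_0^2\le2^{-L(L+1)}$. Since $\alpha_{j-1}=2^{-j}\alpha_j$,

$$\text{the projection of $z$ onto $V_{j-1}$ has length at least }\ \alpha_j\sqrt2/4. \tag{6}$$

For each cell of round $j$, put $\beta=z_e/\alpha_j$, so that $0\le\beta\le2^{-j}$. Let $\xi$ range over the multiples of $1/m$ in $[-2,2]$. The *probes* and *correctors* of the cell are, respectively,

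$$\begin{aligned}
p(\xi)&=f+\delta^5\xi w-\delta^4\xi e+\delta^4\left(\beta\xi+\tfrac12\varepsilon\xi^2\right)g,\\
b(\xi)&=\left(1-\tfrac12\delta^5\xi^2\right)w-\xi f-\varepsilon\xi e.
\end{aligned}$$

The *closer* of the cell is $g+w$. All these vectors have length at most 3.

Give $z$ level 0. Give the probes, correctors, and closers of round $j$ the levels $3(L-j)+1$, $3(L-j)+2$, and $3(L-j)+3$, respectively. Multiply each vector of level $l$ by

$$\gamma_l=20^{-l}/(2m).$$

Let $A_0$ have the resulting vectors as columns, with $\gamma_0z$ first. There are at most $4m^2$ of them, each of length at most $\gamma_0$, so $\|A_0\|\le1$. Note that $1/\gamma_{3L+1}=O^*(1)$.

The matrix is now completed to have orthonormal rows. On $V_L$, write $I-A_0A_0'$ as a sum of at most $m$ positive semidefinite matrices of rank one and norm at most one. Split each into $\gamma_{3L+1}^{-2}$ equal parts. This gives *filler* columns of length at most $\gamma_{3L+1}$, and the total number of columns so far is at most $m^{17}$. Append the $r-m$ coordinate vectors outside $V_L$, called *unit columns*, and then zero columns until there are $n$. The resulting matrix $\bar A$ satisfies $\bar A\bar A'=I$. Define

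$$\bar C=\bar A'\bar A,\qquad\bar t=\gamma_0^2\alpha_0^2.$$

### *Proof of Theorem 4.1*

By Lemma 2.4, $C=A'A$ with $\|A-\bar A\|\le\delta^8$. Write $t=\gamma_0^2\tau^2$, where $0\le\tau\le\alpha_0$. Then $C(t)$ is the Gram matrix of $(a_1,\gamma_0\tau)$ and the vectors $(a_i,0)$, $i>1$.

It will be shown by induction that the pivots occur in the following order. The unit columns come first, followed by column 1. Then, for $j=L,\dots,1$, the rule takes one probe from every cell of round $j$, then one corrector from every such cell, and then all their closers. This accounts for exactly $r$ pivots. The claims about the unit columns and column 1 follow at once from the lengths of the columns and the orthogonality of the unperturbed unit columns to all the others.

Consider a later moment up to which this order has been followed. Let the columns of $Q$ be the pivot columns of $A$ other than $a_1$, each divided by its factor $\gamma_l$ (by 1 for a unit column). Form $\bar Q$ from the same columns of $\bar A$. Then $Q-\bar Q=O^*(\delta^8)$.

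Say that a unit column *uses* its own coordinate, and that a selected probe, corrector, or closer uses $f$, $w$, or $g$, respectively. Call a vector *free* if it vanishes at all used coordinates. The rows of $\bar Q$ at the used coordinates form a square matrix. Up to $O^*(\varepsilon)$ it is block diagonal, and its blocks are leading principal submatrices of matrices

$$\begin{bmatrix}1&-\xi&0\\0&1&1\\0&0&1\end{bmatrix},\qquad|\xi|\le2.$$

Its inverse therefore has norm at most 5. The remaining rows have norm $O^*(\varepsilon)$. The same statements hold for $Q$.

It follows that each vector $x$ is congruent modulo $R(Q)$ to a unique free vector, of length at most $2\|x\|$, and likewise modulo $R(\bar Q)$. Let $\Pi$ and $\bar\Pi$ be the orthogonal projectors onto $R(Q)^\perp$ and $R(\bar Q)^\perp$. Then $\Pi-\bar\Pi=O^*(\delta^8)$. For free $x$,

$$\|(I-\bar\Pi)x\|\le5\|\bar Q'x\|=O^*(\varepsilon)\|x\|.$$

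Consequently

$$x'\bar\Pi y=x'y+O^*(\delta^6)\|x\|\|y\|\qquad\text{for free }x,y. \tag{7}$$

At the start of round $j$, the free vectors are those of $V_j$. Let $v$ be the free vector congruent to $a_1/\gamma_0$ modulo $R(Q)$ at that moment. The induction hypothesis includes

$$|v_i-z_i|\le\varepsilon_j\alpha_j\quad(1\le i\le4^j),\qquad\varepsilon_j=\frac{L+1-j}{L+1}\,\varepsilon. \tag{8}$$

This holds for $j=L$, since then $v=z+O^*(\delta^8)$.

Keep $v$ fixed throughout round $j$. Let $\bar v$ be the free vector congruent to $v$ modulo the current $R(\bar Q)$. The cases below show that a pivot changes $\bar v$ only in its own cell, and that the unused components of $\bar v$ stay within $O(\varepsilon\alpha_j)$ of those of $z$. By (6), the projection of $\bar v$ onto $V_{j-1}$ thus has length at least $\alpha_j/3$. In particular,

$$\omega^2=\|\bar v\|^2+\tau^2\quad\text{satisfies}\quad\alpha_j^2/9\le\omega^2\le2m\alpha_j^2.$$

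Define

$$\Phi(x,y)=x'\bar\Pi y-\frac{(x'\bar\Pi v)(y'\bar\Pi v)}{v'\bar\Pi v+\tau^2}.$$

If $x$ is a vector of level $l\ge1$, the current diagonal entry of its column is

$$\gamma_l^2\left[\Phi(x,x)+O^*(\delta^8)\right]. \tag{9}$$

Indeed, Lemma 2.1(a) gives the exact entry by the same formula, with $\Pi$ in place of $\bar\Pi$ and with $x$ perturbed by $O^*(\delta^8)$. The estimate follows because $\|v\|=O^*(\alpha_j)$ and $v'\bar\Pi v\ge\alpha_j^2/10$.

The form $\Phi$ depends only on classes modulo $R(\bar Q)$. By (7), for free $x$ and $y$,

$$\Phi(x,y)=x'y-\frac{(x'\bar v)(y'\bar v)}{\omega^2}+O^*(\delta^6)\|x\|\|y\|. \tag{10}$$

At the current level $l$, call a cell *served* if it has supplied its pivot. Two facts are checked in each case below. A vector $x$ of level $l$ has $\Phi(x,x)\ge1/12$ while its cell is unserved. It has $\Phi(x,x)=O(\varepsilon^2)$ once its cell is served.

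These facts establish the order. Fillers, zero columns, and columns of later levels have diagonal entries at most $\gamma_l^2/40$. Columns left over in served cells have entries $O^*(\delta^6)$, and these never increase. The next pivot therefore has level $l$ and lies in an unserved cell. It maximizes (9) among the vectors of level $l$ in that cell.

#### *Case 1: Probes*

In an unserved cell, $\bar v$ agrees with $v$. Define $\xi^*$ by

$$v_e-\beta v_g=\varepsilon\xi^*v_g. \tag{11}$$

By (8), $|\xi^*|\le2$. Put $y=p(\xi)-f$. Then $y$ is free, $f'y=0$, and $\|y\|=O(\delta^4)$. Since $|v_w|\le\varepsilon\alpha_j$,

$$y'\bar v=\delta^7v_g\left(\tfrac12\xi^2-\xi\xi^*\right)+O(\delta^8\alpha_j).$$

Expand $\Phi(f+y,f+y)$ and apply (10) to $\Phi(f,y)$ and $\Phi(y,y)$. This gives

$$\Phi(p(\xi),p(\xi))=\Phi(f,f)+\delta^7\,\frac{v_fv_g}{\omega^2}\left[(\xi^*)^2-(\xi-\xi^*)^2\right]+O^*(\delta^8).$$

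Here $\Phi(f,f)\ge1/3$, because $\omega^2\ge v_f^2+v_g^2$. Also $v_fv_g/\omega^2\ge1/(4m)$. Some grid point is within $1/(2m)$ of $\xi^*$, so the selected probe $p(\xi_0)$ satisfies $(\xi_0-\xi^*)^2\le1/(4m^2)+O^*(\delta)$. Hence

$$|\xi_0-\xi^*|\le1/m. \tag{12}$$

The other probes of the cell differ from $p(\xi_0)$ by $O(\delta^4)$, so their values of $\Phi$ become $O(\delta^8)$. The vector $\bar v$ is replaced by $\bar v-v_fp(\xi_0)$. Its components along $e$, $w$, and $g$ change by $O(\delta^4\alpha_j)$.

#### *Case 2: Correctors*

Let $p(\xi_0)$ be the probe selected in the cell. The corrector $b(\xi)$ is congruent to the free vector

$$x(\xi)=b(\xi)+\xi p(\xi_0)=\left[1+\delta^5\left(\xi\xi_0-\tfrac12\xi^2\right)\right]w-\varepsilon\xi e+O(\delta^4),$$

where the last term is a combination of $e$ and $g$. Since $x(\xi)'\bar v=O(\varepsilon\alpha_j)$, Equation (10) gives

$$\Phi(b(\xi),b(\xi))=1+\delta^5\left[\xi_0^2-(\xi-\xi_0)^2\right]+O^*(\delta^6).$$

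The grid has spacing $1/m$, so the selected corrector is exactly $b(\xi_0)$.

Every $x(\xi)$ is within $O(\varepsilon)$ of $x(\xi_0)$, so the values of $\Phi$ for the other correctors become $O(\varepsilon^2)$. The new $\bar v$ is obtained by subtracting an $O(\varepsilon\alpha_j)$ multiple of $x(\xi_0)$. Its components along $e$ and $g$ change by $O(\varepsilon^2\alpha_j)$.

#### *Case 3: Closers*

Subtracting a multiple of $x(\xi_0)$ shows that $g+w$ is congruent to the free vector

$$\left(1+O(\delta^4)\right)g+\left(\varepsilon\xi_0+O(\delta^4)\right)e. \tag{13}$$

Since $\omega^2\ge\bar v_g^2+\alpha_j^2/9$, Equation (10) gives

$$\Phi(g+w,g+w)=1-\bar v_g^2/\omega^2+O^*(\varepsilon)\ge1/12.$$

When the closer is selected, a multiple of (13) is subtracted from $\bar v$. The component along $e$ decreases by $\varepsilon\xi_0v_g+O(\delta^4\alpha_j)$.

#### *Completion of the proof*

The three cases and (11) show that, at the end of round $j$, every cell of that round has

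$$\bar v_e=v_e-\varepsilon\xi_0v_g+O(\delta^4\alpha_j)=\beta v_g+\varepsilon(\xi^*-\xi_0)v_g+O(\delta^4\alpha_j).$$

By (8), $|\beta v_g-z_e|\le\beta\varepsilon_j\alpha_j\le\varepsilon_j\alpha_{j-1}$. Using (12) and $\alpha_j\le2^L\alpha_{j-1}$,

$$|\bar v_e-z_e|\le\left[\varepsilon_j+2^{1-L}\varepsilon+O^*(\delta)\varepsilon\right]\alpha_{j-1}. \tag{14}$$

It remains to pass from $\bar Q$ to $Q$. Write $v-\bar v=\bar Qy$, where $\|y\|=O^*(\alpha_j)$. Modulo $R(Q)$, the vector $v$ is congruent to $\bar v+(\bar Q-Q)y$. Its free representative therefore differs from $\bar v$ by $O^*(\delta^8)\alpha_j$, which is absorbed in the last term of (14). Since $2^{1-L}+O^*(\delta)\le1/(L+1)$, the hypothesis (8) holds for $j-1$. This completes the induction.

After round 1, $Q$ has $r-1$ columns. Let $u$ be a unit normal to $R(Q)$ in $\mathbb R^r$. Equation (8) with $j=0$ gives $(u'a_1)^2\le2\bar t$. The squared distance from $(a_1,\sqrt t)$ to the span of the other pivot vectors is then at most $3\bar t$. By Lemma 2.1(b) and $\|C(t)\|\ge1/2$,

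$$\kappa\ge1/(6\bar t)\ge2^{L(L+1)}.$$

Since $L\ge c\ln h$, this proves (a) and the bound on $\bar t$.

For $t=\bar t$, the vector $(u,-u'a_1/\sqrt{\bar t})$ is normal to all $r$ pivot vectors, and its squared length is at most 3. Thus $S_r$ has rank at most one, and

$$\|S_r\|\ge\tfrac13\sum_{i>1}(u'a_i)^2\ge\tfrac13\left[(1-\delta^8)^2-2\bar t\,\right]\ge\tfrac14.$$

This proves (b). ∎

**COROLLARY 4.2.** *Suppose that $h=\min(d,1/(15\sigma))\ge h_0$. There is an $\bar A$ such that, in the model (1) with $B=0$, the greedy rule gives $\kappa\ge h^{c\ln h}$ with probability at least $1-\exp(-n/2)$.*

*Proof.* Take $\bar A$ as above. By [18, Theorem II.13], $\|G\|\le3$ with probability at least $1-\exp(-n/2)$. On this event $A$ has rank $r$ and $\|A'A-\bar C\|\le15\sigma$. ∎

## 5. THE RANDOM RULE

The construction of Section 4 works because the greedy pivots carry a great deal of information about column 1. It will be shown that the random pivots carry little information about any single column.

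Throughout this section, put

$$\mu_k=\|S_k\|,\qquad T_k=\operatorname{tr}S_k,\qquad\Gamma_k=\sum_{l<k}\frac{\mu_l}{T_l},\qquad p=\lceil\ln n\rceil,\qquad\chi=\frac{\lambda_1}{\lambda_r}.$$

Let $\Omega_k$ be the trace of the inverse of the principal submatrix on the first $k$ pivots, with $\Omega_0=0$. Then $\kappa\le\lambda_1\Omega_r$.

**LEMMA 5.1.** *Let $C\succeq0$ be fixed, with $\lambda_r>0$. Under the random rule,*

$$\mathbb E\exp(\Gamma_{r-1}/3)\le n\chi^p. \tag{15}$$

*For $k<r$, with $\mathbb E_k$ denoting expectation given the first $k$ pivots,*

$$\mathbb E_k\left[(\Omega_r-\Omega_k)\exp(\Gamma_k-\Gamma_{r-1})\right]\le r(n+\lambda_1\Omega_k)/\lambda_r. \tag{16}$$

*Proof.* Write $S=S_l$, and let $j$ be the next pivot. The nonzero eigenvalues of $S_{l+1}$ are those of the compression of $S$ to $y^\perp$, where $y=S^{1/2}e_j/\sqrt{S_{jj}}$. Apply Jensen's inequality $(x'Sx)^p\le x'S^px$ to an orthonormal eigenbasis of this compression. It gives

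$$\operatorname{tr}S_{l+1}^p\le\operatorname{tr}S^p-(S^{p+1})_{jj}/S_{jj}.$$

By the power mean inequality,

$$\operatorname{tr}S^{p+1}\ge(\operatorname{tr}S^p/n)^{1/p}\operatorname{tr}S^p\ge(\mu_l/3)\operatorname{tr}S^p.$$

Averaging over $j$ therefore yields

$$\mathbb E_l\operatorname{tr}S_{l+1}^p\le\left(1-\frac{\mu_l}{3T_l}\right)\operatorname{tr}S_l^p.$$

Thus $\exp(\Gamma_l/3)\operatorname{tr}S_l^p$ is a supermartingale. Since $\mu_{r-1}\ge\lambda_r$, this proves (15).

Let $P$ be the set of the first $l$ pivots. Put $X=C_{PP}^{-1}C_{P\cdot}$ and $F_l=n+\|X\|_F^2$. Pivoting on $j$ replaces $X$ by $X-Xe_js'$ and appends the row $s'$, where $s=Se_j/S_{jj}$. Hence

$$\begin{aligned}
F_{l+1}&=F_l-2(Xe_j)'Xs+(1+\|Xe_j\|^2)\|s\|^2,\\
\Omega_{l+1}&=\Omega_l+(1+\|Xe_j\|^2)/S_{jj}.
\end{aligned}$$

The mean of $(Xe_j)'Xs$ is $\operatorname{tr}(X'XS)/T_l\ge0$, and $S_{jj}\|s\|^2\le\mu_l$. Therefore

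$$\mathbb E_lF_{l+1}\le(1+\mu_l/T_l)F_l,\qquad\mathbb E_l(\Omega_{l+1}-\Omega_l)\le F_l/\lambda_r.$$

The first inequality makes $F_l\exp(-\Gamma_l)$ a supermartingale. Multiply the second by $\exp(\Gamma_k-\Gamma_l)$, take $\mathbb E_k$, and sum over $k\le l<r$. The argument for (2) gives $F_k\le n+\lambda_1\Omega_k$, and (16) follows. ∎

This lemma determines what the random rule achieves without a perturbation.

**THEOREM 5.2.** *For fixed $C\succeq0$ with $\lambda_r>0$, the random rule gives $\kappa\le16n^5\chi^{3p+1}/\eta^4$ with probability at least $1-\eta$. For every large $n$ there is a positive semidefinite $C$ of some rank $r<n$, with $\chi\le n^7$, for which it gives $\kappa\ge n^{c\ln n}$ with probability $1-o(1)$.*

*Proof.* The upper bound follows from Markov's inequality applied to (15), and to (16) with $k=0$.

For the example, let $M$ be the largest integer with $M\lfloor\ln M\rfloor<n$. Put $L=\lfloor\ln M\rfloor$ and $r=LM$. Divide the coordinates of $\mathbb R^r$ into groups $g=1,\dots,L$ of size $M$. Let $z$ have entries $M^{-g/4}$ on group $g$, and put $\beta_g=100^{-g}/M$. Let $C$ be the Gram matrix of $z$, the vectors $\sqrt{\beta_g}\,e_i$ with $i$ in group $g$, and zero vectors. Then $\chi\le3M^{3/2}100^L\le n^7$. The first pivot is $z$ with probability $1-o(1)$.

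After that pivot, let $U$ be the set of coordinates not yet selected. The diagonal entry of $i\in U$ in group $g$ is $\beta_g\pi_i$, where

$$\pi_i=1-z_i^2\Big/\sum_{l\in U}z_l^2.$$

The rule can be realized by independent Poisson clocks of rates $\beta_g$. Each ring carries a uniform mark in $[0,1]$, and it selects $i\in U$ if the mark is below $\pi_i$.

Put $t_0=0$ and $t_g=6\ln M/\beta_g$. A clock of group $g+1$ is silent until $t_g$ with probability $M^{-0.06}$. A clock of group $g$ has no ring with mark below $1/2$ in $(t_{g-1},t_g]$ with probability at most $M^{-2}$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ the following hold for all $g<L$: at least $\sqrt M$ clocks of group $g+1$ are silent until $t_g$, and every clock of group $g$ has such a ring.

The silent clocks ensure that $\pi_i\ge1/2$ for unselected $i$ in group $g$ until time $t_g$. Hence all coordinates in the groups $g<L$ are selected, and the one omitted coordinate lies in group $L$. The distance from $z$ to the span of the other pivots is $M^{-L/4}$, so $\kappa\ge M^{L/2}$. ∎

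The next lemma approximates one step of the random rule without using one of the directions already eliminated. That direction is replaced by a leading singular vector, which changes the Schur complement by a matrix of rank at most two.

**LEMMA 5.3.** *Let $Y\ne0$ have largest singular value $\theta$, with unit left and right singular vectors $v$ and $u$. Let $z_j$ be the columns of $Z=Y-\theta vu'$. For $\Lambda>0$, define*

$$m_j=\|z_j\|^2+\Lambda u_j^2,\qquad\nu_j=m_j\Big/\sum_lm_l. \tag{17}$$

*Let $\rho$ be a unit vector such that $S=Y'(I-\rho\rho')Y$ satisfies $0<\|S\|\le\Lambda$. Put $T=\operatorname{tr}S$ and $\pi_j=S_{jj}/T$. Then $\nu_j=0$ implies $\pi_j=0$, and*

$$\sum_{\nu_j>0}\pi_j^2/\nu_j\le\exp(7\Lambda/T).$$

*Proof.* Interlacing between $Y'Y$ and $S$ gives $\|Z\|^2\le\Lambda$ and $T-\Lambda\le\|Z\|_F^2\le T$. Thus $M=\sum m_j$ lies in $[T,T+\Lambda]$.

Since $\theta^2\|(I-\rho\rho')v\|^2=u'Su\le\Lambda$,

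$$S_{jj}\le\left(\|z_j\|+\sqrt\Lambda\,|u_j|\right)^2=m_j+2\sqrt\Lambda\,|u_j|\,\|z_j\|.$$

In particular $m_j=0$ implies $S_{jj}=0$, and such indices are omitted below. If $S_{jj}>m_j$, then $(S_{jj}-m_j)^2/m_j\le4\Lambda u_j^2$. If $S_{jj}\le m_j$, then

$$(S_{jj}-m_j)^2/m_j\le m_j-S_{jj}=\Lambda u_j^2+(Z'Z-S)_{jj}.$$

The matrix $Z'Z-S=Y'(\rho\rho'-vv')Y$ has at most one positive eigenvalue, and that eigenvalue is at most $\|Z\|^2\le\Lambda$. Its positive diagonal entries therefore sum to at most $\Lambda$. Consequently $\sum(S_{jj}-m_j)^2/m_j\le6\Lambda$, and

$$\sum\frac{\pi_j^2}{\nu_j}\le\frac M{T^2}(6\Lambda+2T-M)\le\left(1+\frac\Lambda T\right)\left(1+\frac{6\Lambda}T\right).\qquad∎$$

**THEOREM 5.4.** *There is an absolute constant $c$ such that, in the model (1), the random rule gives*

$$\kappa\le\left(\frac n{\sigma\eta}\right)^c$$

*with probability at least $1-\eta$ over the perturbation and the pivots.*

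*Proof.* Regard $C$ as the Gram matrix of the vectors $x_j=(a_j,B^{1/2}e_j)$, and put $k=\max(r-p,0)$. The main task is to bound $\Omega_k$. For this purpose assume that $k\ge1$.

A *schedule* is a nonincreasing sequence $\Lambda=(\Lambda_0,\dots,\Lambda_{k-1})$ of powers of two in $[N^{-9},2N^4]$. There are at most $14\log_2N$ such powers, and a schedule is determined by their multiplicities. Hence there are at most $n^{14\log_2N}\le N^{21p}$ schedules.

For an index $i$, a step $s\le k$, and a schedule $\Lambda$, define a comparison law $\nu_{i,s,\Lambda}$ on sequences of $k$ pivots as follows.

1. Before step $s$, choose $j\ne i$ with probability proportional to its current diagonal entry.
2. At step $s$, choose $i$.
3. After $l\ge s$ steps, project the vectors $x_j$, $j\ne i$, onto the orthogonal complement of the pivot vectors *other than $x_i$*. Let $Y$ have these projections as columns. Choose the next pivot from (17), with parameter $\Lambda_l$.

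Singular vectors are chosen by a fixed measurable convention. If a step is undefined, the process stops, so the total mass is at most one. The essential property is that $\nu_{i,s,\Lambda}$ does not depend on $a_i$.

Fix $C$ satisfying (4), and let $\pi(J)$ be the true probability of the sequence $J$ of the first $k$ pivots. Along $J$, let $\Lambda_l$ be the least power of two with $\Lambda_l\ge\mu_l$. This is a schedule, and $\Lambda_l\le2\mu_l$.

Let $D_i$ be the product, over the steps after the selection of $i$ and up to step $k$, of the true probability of the pivot divided by its probability (17). An empty product is one. At each of these steps the true Schur complement, without row and column $i$, has the form $Y'(I-\rho\rho')Y$ by Lemma 2.1(a). Lemma 5.3 therefore bounds the conditional mean of the factor by $\exp(14\mu_l/T_l)$. It follows that

$$\mathbb E\left[D_i\exp(-14\Gamma_k)\right]\le1.$$

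By Markov's inequality, $D_i\le N^3\exp(14\Gamma_k)$ for all $i$, except with probability $N^{-2}$. By (15) and $\chi\le N^{13}$, also $\exp(\Gamma_k)\le N^{48p}$, except with probability $N^{-2}$. Up to and including the selection of $i$, each true step probability is at most the comparison probability. Thus, outside these two exceptional events,

$$\pi(J)\le N^{675p}\,\nu_{i,s,\Lambda}(J) \tag{18}$$

for every $i\in J$, where $s$ is the position of $i$ and $\Lambda$ is the schedule along $J$.

Let $\mathcal E(i,J)$ be the event that $a_i$ is within $N^{-701}$ of the span of the $a_j$ with $j\in J$, $j\ne i$. This span has codimension at least $p$. Condition on all columns except $a_i$. This fixes $\nu_{i,s,\Lambda}$, and (3) gives

$$\mathbb E_G\sum_J\nu_{i,s,\Lambda}(J)\,\mathbf 1_{\mathcal E(i,J)}\le N^{-700p}.$$

Now sum over $i$, $s$, and $\Lambda$. The probability that (4) and (18) hold, and that $\mathcal E(i,J)$ occurs for some $i\in J$, is at most

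$$N^2\cdot N^{21p}\cdot N^{675p}\cdot N^{-700p}\le N^{-2}.$$

By Lemma 2.1(b) and $B\succeq0$, it follows that (4) and $\Omega_k\le N^{1403}$ hold together with probability at least $1-5N^{-2}$. This is also true when $k=0$.

Finally, $\Gamma_{r-1}-\Gamma_k\le p-1\le\ln n$. By (16) and Markov's inequality, except with further probability $N^{-2}$,

$$\Omega_r\le\Omega_k+N^2\,nr\,(n+\lambda_1\Omega_k)/\lambda_r\le N^c.$$

The total probability of failure is at most $6N^{-2}\le\eta$, and $\kappa\le N^4\Omega_r$. ∎

## 6. CONSEQUENCES FOR THE RANGE TEST

Table 1 gives the largest median value of $\kappa$, taken over all $r<n$ and all admissible data. The exponent $a>0$ is fixed.

**TABLE 1.** THE SIZE OF $\kappa$

| Rule | Fixed $C$ with $\lambda_1/\lambda_r\le n^7$ | Model (1) with $\sigma=n^{-a}$ |
|---|---|---|
| Greedy | at least $n^{\Omega(\log n)}$ | $n^{\Theta(\log n)}$ |
| Random | $n^{\Theta(\log n)}$ | $n^{O(1)}$ |

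Suppose now that $C$ has rank exactly $r$, with the pivots ordered first, and put $W=C_{11}^{-1}C_{12}$. The method of [1] selects a formula for the semidefinite interval by testing whether certain vectors $u$ lie in $R(C)$. The test examines the residual $u_2-W'u_1$. The matrix $[-W',I]$ has null space $R(C)$, and its singular values lie between 1 and $(1+\|W\|^2)^{1/2}$. By Lemma 2.2,

$$\operatorname{dist}(u,R(C))\le\|u_2-W'u_1\|\le\sqrt\kappa\,\operatorname{dist}(u,R(C)).$$

Since $C=[I,W]'C_{11}[I,W]$, also $1+\|W\|^2\ge\kappa\lambda_r/\lambda_1$. Some $u$ therefore has a ratio of residual to distance of at least $(\kappa\lambda_r/\lambda_1)^{1/2}$.

With greedy pivots, the test overstates the distance of some vector by a factor $h^{\Omega(\log h)}$ at every matrix of the ball in Theorem 4.1, although all the nonzero eigenvalues there are close to one. With random pivots, in the model (1) with $B=0$, it is correct to within a factor $(n/(\sigma\eta))^{c}$ for all vectors at once, with probability at least $1-\eta$.
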